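\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[skins,breakable]{tcolorbox}
\newtcolorbox{resultbox}{enhanced,breakable,colback=black!2,colframe=black!35,boxrule=.5pt,arc=1pt}
\newtcolorbox{examplebox}{enhanced,breakable,colback=green!3,colframe=green!30!black!40,boxrule=.5pt,arc=1pt}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}\newcommand{\cJ}{\mathcal J}
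\newcommand{\cL}{\mathcal L}\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}\newcommand{\cH}{\mathcal H}
\newcommand{\F}{\mathbb F}\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{\lvert #1\rangle}\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lift}{\succeq_{\mathrm{sl}}}
\title{\LARGE Signed lifts, sharp secrecy bounds,\\ and transpose antidegradability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-3em}
\begin{abstract}
A quantum channel has zero private capacity if its environment can simulate the receiver's output, can simulate the transpose of that output, or can estimate the receiver's observables through a complete signed lift. We show how far the last two mechanisms can be from the first. For every channel with zero private capacity and every code with equiprobable messages, the normalized guessing advantage of the environment is at least the square of that of the receiver. We prove that this bound is approached for every message size and every advantage between zero and one. In particular, Hirche's reliability--secrecy bound is optimal for binary codes. With $M$ messages, the decoding probability exceeds the trace-distance secrecy error by at most $O(M^{-1/2})$, and the exponent is optimal. The matching channels come from a realization theorem: any two classical--quantum channels related by a signed lift are approximated by the outputs of a code for one channel that has a complete signed lift through its full complement. We then give explicit transpose-antidegradable channels that have complete signed lifts and are not antidegradable. No helper activates them, and their normalized diamond distance from the antidegradable channels tends to the largest possible value $1/2$. This answers in the negative a question of Uthirakalyani G, Halder, and Elkouss and disproves an implication left open by Hirche.
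\end{abstract}

\setcounter{tocdepth}{2}
\begingroup\small\tableofcontents\endgroup
\clearpage

\section{Introduction}\label{sec:intro}
Let $\cN:A\to B$ be a quantum channel from Alice to Bob, and let Eve receive the output of its complement $\cN^c:A\to E$. The private capacity is \cite{CWY,Devetak}
\begin{equation}
 P(\cN)=\sup_{n\ge1}\frac1nP^{(1)}(\cN^{\otimes n}),\qquad
 P^{(1)}(\cN)=\max_{\{p_u,\rho_u\}}\bigl[I(U:B)-I(U:E)\bigr].
 \label{eq:capacity}
\end{equation}
Thus $P(\cN)=0$ says that Eve never has less mutual information than Bob. It does not say that she can perform every task that Bob can. She can do so when $\cN$ is antidegradable, meaning that $\cN=\cD\circ\cN^c$ for a channel $\cD$. Until recently, all channels known to have zero private capacity were of this kind.

Two further mechanisms are now available. The first is the complete variance-dominating signed lift of Zhu and Wang \cite{ZW}. It gives Eve an unbiased estimator for each of Bob's observables, with no increase in variance even in the presence of a quantum reference. The second is transpose antidegradability, $T\circ\cN=\cD\circ\cN^c$, where $T$ transposes the output. It underlies the superactivation of private capacity in \cite{ZWact,UHE}. Hirche \cite{Hirche} related both mechanisms to binary estimation and to the less-noisy orders of \cite{HRF}. We address two questions arising from that work.

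The first concerns finite codes. Suppose that Eve estimates every binary label at least as well as Bob, at every blocklength. By \cite[Theorem~4.1]{Hirche}, a code with decoding error $\eta\le1/2$ and secrecy error $\delta$ then satisfies
\begin{equation}
 (1-2\eta)^2\le2\delta.
 \label{eq:intro-hirche}
\end{equation}
Simulation, with or without a transpose, gives the linear bound $1-2\eta\le2\delta$. It is therefore natural to ask whether the square is needed. For classical wiretap channels it is: a binary erasure channel with erasure probability $4\eta(1-\eta)$ is less noisy than a binary symmetric channel with crossover probability $\eta$ \cite{Nair}, and this pair has equality in \eqref{eq:intro-hirche}. However, the two channels are not complementary. The complement of a classical channel contains a copy of the input, and an isometry has no third output into which that copy could be discarded. The strong converse of Cheng, Hirche, and Tomamichel \cite{CHT} does not decide the question either, since it concerns a fixed channel at a positive rate.

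The second question concerns activation. Uthirakalyani G, Halder, and Elkouss asked whether a transpose-antidegradable channel that is not antidegradable always has an antidegradable helper that activates its private capacity \cite[Section~5]{UHE}. Hirche \cite[Section~6]{Hirche} showed that a positive answer is equivalent to the implication
\begin{equation}
 \cN\text{ transpose-antidegradable and }\cN^c\succeq_{\mathrm{ln}}^{\mathrm c}\cN
 \quad\stackrel{?}{\Longrightarrow}\quad\cN\text{ antidegradable},
 \label{eq:intro-question}
\end{equation}
where $\succeq_{\mathrm{ln}}^{\mathrm c}$ is the completely less-noisy order. The examples in \cite{ZWact,UHE,Hirche} are consistent with it. So is the later result of Iyer et al.\ \cite{Iyer} that symmetric side channels give a positive quantum rate for every qubit-to-qubit or depolarizing channel that is not antidegradable.

\medskip
We settle both questions. For a code with $M$ equiprobable messages, let $p_B=1-\eta$ be Bob's success probability and $p_E$ be Eve's optimal guessing probability. The normalized advantages are
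\begin{equation}
 a_B=\frac{Mp_B-1}{M-1},\qquad a_E=\frac{Mp_E-1}{M-1}.
 \label{eq:advantage}
\end{equation}
Our first result is that, for each $M\ge2$, the pairs obtained with optimal decoding from channels of zero private capacity have the closure
\begin{equation}
 \{(a_B,a_E):0\le a_B\le1,\ a_B^2\le a_E\le1\}.
 \label{eq:intro-region}
\end{equation}
One use of a channel with a complete signed lift suffices to approach each point (Theorems~\ref{thm:converse} and~\ref{thm:region}). For $M=2$ we have $a_B=1-2\eta$ and $a_E=2\delta$. Hence \eqref{eq:intro-hirche} cannot be improved for binary codes, even under the strongest estimation criterion of \cite{Hirche}. For more messages it can be improved, and we obtain
\begin{equation}
 P(\cN)=0\quad\Longrightarrow\quad
 1-\eta-\delta\le\frac1M+\frac4{3\sqrt{3M}}
 \label{eq:intro-gap}
\end{equation}
for all dimensions and blocklengths. The last term is absent for antidegradable channels. In general its order $M^{-1/2}$ is optimal (Example~\ref{ex:many}).

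The converse bounds follow quickly from known properties of quantum $\chi^2$. The main work lies in the matching channels. Theorem~\ref{thm:realization} shows that giving Eve the whole environment places no further restriction on classical codes: every classical--quantum pair with a signed lift can be approximated inside a complementary pair with a complete signed lift. The construction hides the purifying system from both parties, in a way that preserves the variance comparison for all inputs.

Our second result is that \eqref{eq:intro-question} is false. We apply $n$ copies of the Pauli channel of \cite{UHE} in a random Clifford frame that is linear over $\F_4$, announce the frame, and add exponentially little noise. The resulting channel $\cH_n$ is transpose-antidegradable and has a complete signed lift through its complement, but it is not antidegradable for $n\ge8$. Moreover (Theorem~\ref{thm:pauli}),
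\begin{equation}
 \inf_{\mathcal A\text{ antidegradable}}\tfrac12\norm{\cH_n^{\otimes n}-\mathcal A}_\diamond\longrightarrow\tfrac12,
 \qquad
 P(\cH_n^{\otimes n}\otimes\cK)=P(\cK)\quad\text{for every channel }\cK.
 \label{eq:intro-pauli}
\end{equation}
No channel has distance greater than $1/2$.

Both constructions use the same principle. A random frame makes the excess variance of an unbiased estimator small, and weak noise at Bob's output then removes the excess exactly. Several ingredients are taken from earlier work. Random unitaries announced to the receiver appear in \cite{BDSS,SmithSmolin}, and the hiding step is a variant of the scrambling model of Hayden and Preskill \cite{HaydenPreskill}. The second construction uses the classical-shadow estimator of Huang, Kueng, and Preskill \cite{HKP} and Cerf's Fourier description of Pauli cloning \cite{Cerf}.

Section~\ref{sec:lifts} provides two operations on signed lifts. Section~\ref{sec:privacy} proves the finite-code bounds and the realization theorem. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:discussion} lists the remaining questions. The appendix gives two estimates for the Pauli channels.

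\subsection{Notation and preliminaries}
Hilbert spaces are finite dimensional, and $\cL(A)$ denotes the operators on $A$. Identity maps and identity operators on other systems are suppressed. A dagger on a map denotes its Hilbert--Schmidt adjoint, and $\norm\cdot_2$ is the Hilbert--Schmidt norm. The replacer with output $\tau$ is $\cR_\tau(X)=\Tr(X)\tau$. We write $Q$ for quantum capacity and $Q^{(1)}$ for optimized coherent information. Every channel satisfies the Kadison--Schwarz inequality $\cN^\dagger(Y)^2\preceq\cN^\dagger(Y^2)$ for Hermitian $Y$, also with a reference.

A code consists of states $\rho_1,\dots,\rho_M$ on $A^n$ and an $M$-outcome decoder on $B^n$. The message $U$ is uniform, $\eta$ is the average decoding error, and $\delta=\frac12\norm{\rho_{UE^n}-\rho_U\otimes\rho_{E^n}}_1$.

For a state $\gamma$ and a Hermitian $X$ supported on its support, put
\begin{equation}
 \mathsf L_\gamma(X)=\int_0^\infty(\gamma+s)^{-1}X(\gamma+s)^{-1}\,ds,\qquad
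 \chi^2_\gamma(X)=\Tr X\mathsf L_\gamma(X).
\end{equation}
The map $\mathsf L_\gamma$ is positive and sends $\gamma$ to its support projection. The quantum $\chi^2$ form does not increase under channels \cite{LR}. For traceless $X$, the equiprobable ensemble $\gamma\pm uX$ has Holevo information $u^2\chi^2_\gamma(X)/(2\ln2)+O(u^4)$; see \cite[Section~3.2]{Hirche}.

The Hermitian Pauli operators on $n$ qubits are $W_v$, $v\in\F_2^{2n}$. They satisfy $W_0=I$ and $W_uW_v=(-1)^{[u,v]}W_vW_u$, where $[\cdot,\cdot]$ is the binary symplectic form.

\section{Signed lifts}\label{sec:lifts}
We recall the definition in operator form. We then show how to correct a small excess variance and how to pass to complementary channels.

\begin{definition}[Complete signed lift \cite{ZW}]
For channels $\cN:A\to B$ and $\cM:A\to E$, a complete signed lift of $\cN$ through $\cM$ is a linear, adjoint-preserving map $\cJ:\cL(B)\to\cL(E)$ such that
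\begin{equation}
 \cM^\dagger\circ\cJ=\cN^\dagger,\qquad
 \cM^\dagger(\cJ(Y)^2)\preceq\cN^\dagger(Y^2)
 \label{eq:lift}
\end{equation}
for every reference $R$ and Hermitian $Y$ on $RB$. We write $\cM\lift\cN$ if such a map exists.
\end{definition}

We may assume $\cJ(I)=I$, since \eqref{eq:lift} forces $\cJ(I)-I$ to annihilate all outputs of $\cM$. If $Z$ is a rectangular matrix with entries in $\cL(B)$, the choice $Y=\left(\begin{smallmatrix}0&Z\\Z^\dagger&0\end{smallmatrix}\right)$ gives
\begin{equation}
 \cM^\dagger\bigl(\cJ(Z)\cJ(Z)^\dagger\bigr)\preceq\cN^\dagger(ZZ^\dagger).
 \label{eq:rectangular}
\end{equation}
The relation $\lift$ is transitive and includes postprocessing. It tensorizes, because one factor can be replaced at a time. By \cite{ZW} and \cite[Theorem~3.2]{Hirche}, it implies the complete relative-entropy order
\begin{equation}
 D(\cN(\rho)\Vert\cN(\sigma))\le D(\cM(\rho)\Vert\cM(\sigma))
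 \quad\text{for all }R\text{ and all states }\rho,\sigma\text{ on }RA,
 \label{eq:relent}
\end{equation}
which is equivalent to $\cM\succeq_{\mathrm{ln}}^{\mathrm c}\cN$. In particular, $\cN^c\lift\cN$ implies $P(\cN)=0$.

\subsection{Excess variance}
The following lemma converts an approximate variance comparison into an exact one. The noise in it is flagged for the estimator and unflagged for Bob.
\begin{lemma}[Absorbing excess variance]\label{lem:absorb}
Let $\tau$ be a state on $B$ and $0\le\epsilon\le1$. Suppose that $\cJ_0$ is linear and adjoint preserving, $\cM^\dagger\circ\cJ_0=\cN^\dagger$, and
\begin{equation}
 \cM^\dagger(\cJ_0(Y)^2)\preceq\cN^\dagger(Y^2)+\epsilon\,\cR_\tau^\dagger(Y^2)
 \label{eq:excess}
\end{equation}
for every $R$ and Hermitian $Y$ on $RB$. Then
\begin{equation}
 (1-\epsilon)\cM\oplus\epsilon\Tr(\cdot)\ \lift\ (1-\epsilon)\cN+\epsilon\cR_\tau.
\end{equation}
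\end{lemma}
\begin{proof}
Write $Y=\bar Y\otimes I+Y'$ with $\bar Y=\Tr_B(\tau Y)$, and set $\cJ(Y)=\bar Y\otimes I+(\cJ_0(Y')\oplus0)$. This map is unbiased because $\cR_\tau^\dagger(Y')=0$. By unbiasedness, the terms containing $\bar Y$ agree in the two second moments. The remaining terms satisfy
\[
 (1-\epsilon)\cM^\dagger(\cJ_0(Y')^2)\preceq(1-\epsilon)\cN^\dagger(Y'^2)+\epsilon\cR_\tau^\dagger(Y'^2).\qedhere
\]
\end{proof}

\subsection{Complementary channels}
Taking complements reverses the postprocessing order. The next lemma gives the same conclusion for signed lifts in the case that we need.
\begin{lemma}[Passing to complements]\label{lem:dual}
If $\cM\lift\cN$ and the Choi matrix of $\cN$ is positive definite, then $\cN^c\lift\cM^c$.
\end{lemma}
\begin{proof}
Let $C_\cN=\sum_{i,j}\ket i\bra j_{\bar A}\otimes\cN(\ket i\bra j)$ and $\widetilde\cN(\rho)=C_\cN^{1/2}(\rho\otimes I)C_\cN^{1/2}$. Define $C_\cM$ and $\widetilde\cM$ in the same way. These channels are the complex conjugates of complements of $\cN$ and $\cM$, so it suffices to prove $\widetilde\cN\lift\widetilde\cM$. Let $\cJ$ be a unital lift of $\cN$ through $\cM$. For Hermitian $Y$ on $R\bar AE$, put
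\[
 X=C_\cM^{1/2}YC_\cM^{1/2},\qquad
 \cJ'(Y)=C_\cN^{-1/2}\cJ^\dagger(X)C_\cN^{-1/2}.
\]
Since $\cJ^\dagger$ preserves the trace, $\widetilde\cN^\dagger(\cJ'(Y))=\Tr_EX=\widetilde\cM^\dagger(Y)$. For a vector $\phi$ in $R\bar A$, let $X_\phi=X(\ket\phi\otimes I_E)$. With $Z$ ranging over operators from $B$ to $R\bar AB$,
\begin{align*}
 \bra\phi\widetilde\cN^\dagger(\cJ'(Y)^2)\ket\phi
 &=\norm{C_\cN^{-1/2}\cJ^\dagger(X_\phi)}_2^2
 =\sup_Z\bigl\{2\operatorname{Re}\Tr\cJ(Z)^\dagger X_\phi-\norm{C_\cN^{1/2}Z}_2^2\bigr\}\\
 &\le\sup_Z\bigl\{2\operatorname{Re}\Tr\cJ(Z)^\dagger X_\phi-\norm{C_\cM^{1/2}\cJ(Z)}_2^2\bigr\}\\
 &\le\norm{YC_\cM^{1/2}(\ket\phi\otimes I_E)}_2^2
 =\bra\phi\widetilde\cM^\dagger(Y^2)\ket\phi.
\end{align*}
The first inequality is \eqref{eq:rectangular}, evaluated on the positive input $I_R\otimes\sum_{i,j}\ket{ii}\bra{jj}$. The second follows by completing the square.
\end{proof}

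\section{Zero private capacity}\label{sec:privacy}
We first bound the performance of finite codes. We then construct the channels that will show these bounds to be sharp.

\subsection{Finite codes}
The next theorem assumes only zero private capacity. Its proof uses the integral version of the pretty good measurement due to Beigi and Tomamichel \cite{BT}. The quadratic relation is analogous to the bounds of Barnum and Knill \cite{BK} and Renes \cite{Renes} for the ordinary pretty good measurement, and related trace-distance estimates are in \cite{Audenaert}.
\begin{resultbox}
\begin{theorem}[Reliability--secrecy bounds]\label{thm:converse}
If $P(\cN)=0$, every block code with $M\ge2$ equiprobable messages satisfies
\begin{equation}
 a_E\ge a_B^2,\qquad
 \delta\ge\frac1M\Bigl(\sqrt{(1-\eta)(M-1-\eta)}-\eta\Bigr)^2.
 \label{eq:converse}
\end{equation}
The second bound implies \eqref{eq:intro-gap}, and it implies \eqref{eq:intro-hirche} when $\eta\le1/2$.
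\end{theorem}
\end{resultbox}
\begin{proof}
Let $\zeta_m$ be Eve's output states. For $0<\beta<1$, set
\[
 \rho=\frac1M\sum_m\ket m\bra m\otimes\zeta_m,\qquad
 \sigma=\frac1M\sum_m\ket m\bra m\otimes\frac{\sum_{m'\ne m}\zeta_{m'}}{M-1},\qquad
 \gamma=\beta\rho+(1-\beta)\sigma.
\]
The operator $\Gamma=\mathsf L_\gamma(\beta\rho)$ satisfies $0\preceq\Gamma\preceq I$, since $\beta\rho\preceq\gamma$. The identity $\beta\rho=\beta\gamma+\beta(1-\beta)(\rho-\sigma)$ gives $\Tr(\rho-\sigma)\Gamma=\beta(1-\beta)\chi^2_\gamma(\rho-\sigma)$.

Fix $m$ and consider the two inputs that give weight $\beta\pm u$ to codeword $m$ and spread the rest uniformly. By \eqref{eq:capacity}, this ensemble gives Eve at least as much information as Bob. Expanding in $u$ and averaging over $m$ shows that $\chi^2_\gamma(\rho-\sigma)$ is at least the corresponding quantity for Bob. Now test whether Bob's decoded message equals the label. The acceptance probabilities are $p=1-\eta$ and $r=\eta/(M-1)$ for his versions of $\rho$ and $\sigma$. Data processing yields
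\begin{equation}
 \Tr(\rho-\sigma)\Gamma\ge\frac{\beta(1-\beta)(p-r)^2}{t(1-t)},\qquad t=\beta p+(1-\beta)r.
 \label{eq:test}
\end{equation}

At $\beta=1/M$ we have $t=1/M$, so the right side is $(p-r)^2=a_B^2$. In this case $\gamma=\rho_U\otimes\bar\zeta$, where $\bar\zeta$ is Eve's average state. The blocks $\mathsf L_{\bar\zeta}(\zeta_m/M)$ of $\Gamma$ form a measurement on the support of $\bar\zeta$. If its success probability is $s$, the left side is $s-(1-s)/(M-1)\le a_E$. This proves the first bound.

For every $\beta$, the left side of \eqref{eq:test} is at most $\frac12\norm{\rho-\sigma}_1=M\delta/(M-1)$. With $z=\beta/(1-\beta)$,
\[
 \frac{t(1-t)}{\beta(1-\beta)}=zp(1-p)+z^{-1}r(1-r)+p(1-r)+r(1-p).
\]
Its infimum over $z>0$ is $(\sqrt{p(1-r)}+\sqrt{r(1-p)})^2$. The supremum of the right side of \eqref{eq:test} is therefore $(\sqrt{p(1-r)}-\sqrt{r(1-p)})^2$, which gives the second bound. Comparing with $\beta=1/M$ shows that this bound is at least $(1-1/M)a_B^2$, and hence at least $\frac12(1-2\eta)^2$ for $\eta\le1/2$. Finally, expanding the square gives
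\[
 1-\eta-\delta\le\frac{1-2\eta^2}M+\frac{2\eta\sqrt{1-\eta}}{\sqrt M},
\]
and $2\eta\sqrt{1-\eta}\le4/(3\sqrt3)$.
\end{proof}

\subsection{Realization by complementary channels}
Consider finitely many states $\omega_x$ on $B$ and $\zeta_x$ on $E$. We say that this pair of families has a signed lift if a unital, linear, adjoint-preserving map $\cJ:\cL(B)\to\cL(E)$ satisfies
\begin{equation}
 \Tr\zeta_x\cJ(Y)=\Tr\omega_xY,\qquad
 \Tr\zeta_x\cJ(Y)^\dagger\cJ(Y)\le\Tr\omega_xY^\dagger Y
 \label{eq:cq}
\end{equation}
for all $x$ and all $Y\in\cL(B)$. If $\cN^c\lift\cN$, the outputs of every block code have this property, by tensorization and \eqref{eq:rectangular}. The following theorem is the converse, up to an arbitrarily small error.
\begin{resultbox}
\begin{theorem}[Realization]\label{thm:realization}
Let $(\omega_x,\zeta_x)_x$ have a signed lift, and let $0<\varepsilon<1$. There are a channel $\cN$ with $\cN^c\lift\cN$, input states $\rho_x$, and states $\omega',\zeta'$ independent of $x$ such that
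\begin{equation}
 \tfrac12\norm{\cN(\rho_x)-\omega_x\otimes\omega'}_1\le\varepsilon,\qquad
 \tfrac12\norm{\cN^c(\rho_x)-\zeta_x\otimes\zeta'}_1\le\varepsilon
 \label{eq:realization}
\end{equation}
for all $x$. Here the space of $\zeta_x\otimes\zeta'$ is identified with a fixed subspace of the environment. In particular, $P(\cN)=0$.
\end{theorem}
\end{resultbox}

Weak depolarization of $B$ is a postprocessing, so we may assume that every $\omega_x$ is positive definite. Identify $BB'$ with the Hilbert--Schmidt space $\cL(B)$. Operators on $B$ act by left multiplication, and operators on $B'$ are the right multiplications $\mathsf r(N):Z\mapsto ZN$. Treat $EE'$ in the same way. The isometry
\begin{equation}
 V\ket x_A=\ket x_X\otimes\omega_x^{1/2}\otimes\zeta_x^{1/2}
\end{equation}
prepares the two families and leaves a third system $F=XB'E'$. Since $F$ contains $x$, it must be hidden from both parties on the code. For other inputs, either party may recover it with the help of a reference. We therefore need comparisons both with and without $F$, and they must be valid jointly.

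\begin{lemma}[A common contraction]\label{lem:swap}
There are a contraction $\Sigma$ on $BEF$ and a linear, adjoint-preserving map $\widehat\cJ:\cL(BF)\to\cL(EF)$ such that $\Sigma^\dagger V=V$ and
\begin{equation}
 \Sigma YV=\cJ(Y)V\quad(Y\in\cL(B)),\qquad
 \Sigma YV=\widehat\cJ(Y)V\quad(Y\in\cL(BF)).
 \label{eq:swap}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:cq}, the rule $\Sigma_x(Y\omega_x^{1/2})=\cJ(Y)\zeta_x^{1/2}$ defines a contraction from $BB'$ to $EE'$. Its adjoint is $\Sigma_x^\dagger Z=\cJ^\dagger(Z\zeta_x^{1/2})\omega_x^{-1/2}$. Thus $\Sigma_x\omega_x^{1/2}=\zeta_x^{1/2}$ and $\Sigma_x^\dagger\zeta_x^{1/2}=\omega_x^{1/2}$. Define
\[
 \Sigma(\ket x\otimes a\otimes b)=\ket x\otimes\Sigma_x^\dagger b\otimes\Sigma_xa
 \qquad(a\in BB',\ b\in EE').
\]
This is a Hermitian contraction with $\Sigma V=V$, and it satisfies the first identity in \eqref{eq:swap}.

The space $\cL(BF)$ is spanned by operators $Y=\ket y\bra x\otimes O\otimes\mathsf r(N)$, with $O\in\cL(BB')$ and $N\in\cL(E)$. Set
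\[
 \widehat\cJ(Y)=\ket y\bra x\otimes\mathsf r(K_{yx}(N))\otimes\Sigma_yO\Sigma_x^\dagger,\qquad
 K_{yx}(N)=\omega_x^{-1/2}\cJ^\dagger(\zeta_x^{1/2}N\zeta_y^{1/2})\omega_y^{-1/2}.
\]
This operator acts trivially on $B$. The map preserves adjoints because $K_{yx}(N)^\dagger=K_{xy}(N^\dagger)$. Both $\widehat\cJ(Y)V$ and $\Sigma YV$ send $\ket x$ to $\ket y\otimes\Sigma_y^\dagger(\zeta_x^{1/2}N)\otimes\Sigma_yO\omega_x^{1/2}$ and annihilate the other basis vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realization}]
Embed $F$ into $f$ qubits. Lemma~\ref{lem:swap} remains valid if we extend $\Sigma$ by zero and precede $\widehat\cJ$ by compression to the original space. Let $c$ satisfy $\norm{\widehat\cJ(Y)}_2^2\le c\norm Y_2^2$ for all $Y$. The same constant works after tensoring $\widehat\cJ$ with an identity map.

\medskip\noindent\emph{The channel.}
The integers $b\ge1$ and $n\ge f$ will be chosen at the end. Add an input register $S$ of $n-f$ qubits, and let $W_v$ be the Pauli operators on $FS$. Apply $V$ to $A$, draw a uniformly random linear map $G:\F_2^b\to\F_2^{2n}$, and apply to $FS$ the isometry
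\begin{equation}
 U_G=2^{-b/2}\sum_{j\in\F_2^b}\ket j_C\otimes W_{Gj}.
\end{equation}
Bob receives $BC$, Eve receives $EFS$, and both receive $G$. This defines complementary channels $\cN_0$ and $\cN_0^c$ on $AS$.

Let $\theta_G(v)=1$ if $[v,u]=0$ for all $u\in\im G$, and let $\theta_G(v)=0$ otherwise. Given $G$, the map from $FS$ to Eve sends $W_v$ to $\theta_G(v)W_v$. The map from $FS$ to $C$ annihilates $W_v$ unless $v\in\im G$. Distinct nonzero vectors $u,v$ are linearly independent over $\F_2$, so
\begin{equation}
 \E\,\theta_G(v)=2^{-b},\qquad
 \E\,\theta_G(u)\theta_G(v)=4^{-b},\qquad
 \Pr[v\in\im G]\le2^b4^{-n}.
 \label{eq:hash}
\end{equation}

\medskip\noindent\emph{An unbiased estimator.}
Let $Y$ be Hermitian on $R$ and Bob's output, with diagonal blocks $Y_G$ on $RBC$. Expand
\[
 \widetilde Y=\E_G\,U_G^\dagger Y_GU_G=\sum_v\widetilde Y_v\otimes W_v,
\]
where $\widetilde Y_v$ acts on $RB$. Then $\cN_0^\dagger(Y)=V^\dagger\widetilde YV$, and Kadison--Schwarz gives $V^\dagger\widetilde Y^2V\preceq\cN_0^\dagger(Y^2)$. Define a Hermitian operator on $REFS$ by
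\[
 H=\cJ(\widetilde Y_0)\otimes I+\widehat\cJ\Bigl(\sum_{v\ne0}\widetilde Y_v\otimes W_v\Bigr)=:\sum_vH_v\otimes W_v.
\]
The two identities in \eqref{eq:swap} give $HV=\Sigma\widetilde YV$. Consequently,
\begin{equation}
 V^\dagger HV=\cN_0^\dagger(Y),\qquad V^\dagger H^2V\preceq\cN_0^\dagger(Y^2).
 \label{eq:H}
\end{equation}
Eve uses $\cJ_0(Y)=\sum_G\ket G\bra G\otimes H^G$, where
\[
 H^G=H_0\otimes I+2^b\sum_{v\ne0}\theta_G(v)H_v\otimes W_v.
\]
The map $W_v\mapsto\theta_G(v)W_v$ is self-adjoint and fixes both $H^G$ and its square. By \eqref{eq:hash}, we have $\E H^G=H$ and $\E(H^G)^2=H^2+(2^b-1)\sum_{v\ne0}H_v^2$. Thus $\cJ_0$ is unbiased, and \eqref{eq:H} gives
\begin{equation}
 (\cN_0^c)^\dagger(\cJ_0(Y)^2)\preceq\cN_0^\dagger(Y^2)+2^b\,V^\dagger\Bigl(\sum_{v\ne0}H_v^2\Bigr)V.
 \label{eq:second}
\end{equation}

\medskip\noindent\emph{The excess variance.}
Let $\tau$ be maximally mixed on Bob's output. First take a trivial reference and allow $Y$ to be non-Hermitian. Write $U_G^\dagger Y_GU_G=\sum_vY_{G,v}\otimes W_v$. Then $Y_{G,v}=0$ unless $v\in\im G$, and
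\[
 \sum_v\norm{Y_{G,v}}_2^2=2^{-n}\norm{U_G^\dagger(Y_G\otimes I_{FS})U_G}_2^2\le\norm{Y_G}_2^2.
\]
Cauchy--Schwarz and \eqref{eq:hash} give $\norm{\widetilde Y_v}_2^2\le2^b4^{-n}\E\norm{Y_{G,v}}_2^2$ for $v\ne0$. Hence
\[
 \sum_{v\ne0}\norm{H_v}_2^2\le c\sum_{v\ne0}\norm{\widetilde Y_v}_2^2
 \le c\,2^b4^{-n}\E\norm{Y_G}_2^2\le c\,d_B4^{b-n}\Tr\tau Y^\dagger Y.
\]
For a general reference and Hermitian $Y$, apply this bound to each operator $\bra i_RY\ket\phi_R$ and sum over an orthonormal basis $\ket i$. Since $\phi$ is arbitrary,
\[
 \sum_{v\ne0}\Tr_EH_v^2\preceq c\,d_B4^{b-n}\Tr_{GBC}(\tau Y^2).
\]
Every positive $Z$ on $RE$ satisfies $Z\preceq d_E\Tr_E(Z)\otimes I_E$, as follows by averaging over the $d_E^2$ Weyl operators. Therefore \eqref{eq:second} implies \eqref{eq:excess} for $\cN_0^c$ and $\cN_0$ whenever
\begin{equation}
 c\,d_Bd_E\,8^b4^{-n}\le\epsilon.
 \label{eq:choice}
\end{equation}
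Set $\cN=(1-\epsilon)\cN_0+\epsilon\cR_\tau$. Its environment is the direct sum of the environments of the two branches. By measuring the branch, Eve can simulate $(1-\epsilon)\cN_0^c\oplus\epsilon\Tr(\cdot)$. Lemma~\ref{lem:absorb} now gives $\cN^c\lift\cN$.

\medskip\noindent\emph{The code.}
Take $\rho_x=\ket x\bra x\otimes I_S/d_S$. After $V$, the Pauli expansion of the state on $FS$ contains only the $4^f$ operators that act trivially on $S$. Call $G$ good if every nonzero label $v$ among these has $v\notin\im G$ and $\theta_G(v)=0$. For good $G$, only the identity term reaches either party. Bob then holds $\omega_x$ and a state on $C$ that depends only on $G$, and Eve holds $\zeta_x\otimes I/2^n$. By \eqref{eq:hash}, the probability that $G$ is not good is at most
\[
 \pi=4^f(2^{-b}+2^b4^{-n}).
\]
Thus $\cN_0$ satisfies \eqref{eq:realization} with error $\pi$. The added noise moves Bob's state by at most $\epsilon$ in trace distance. It moves Eve's state by at most $\sqrt\epsilon$, because projection onto the first branch succeeds with probability $1-\epsilon$ and leaves $\cN_0^c(\rho_x)$. Put $\epsilon=\varepsilon^2/4$. Choose first $b$ and then $n$ so large that $\pi\le\varepsilon/2$ and \eqref{eq:choice} holds.
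\end{proof}

\section{Examples}\label{sec:examples}
The first two examples apply Theorem~\ref{thm:realization} to classical channels. For these it suffices to define $\cJ$ on functions, since taking the diagonal of $Y$ preserves its mean and does not increase its second moment. The third example needs a separate construction: transpose simulation always gives $a_E\ge a_B$, so its failure of antidegradability cannot be detected by guessing a message.

\subsection{List channels}
We give Bob a symmetric channel and give Eve a random list containing the message. The distribution of the list size is chosen so that three moments of their posterior distributions agree.
\begin{examplebox}
\begin{theorem}[Exact guessing region]\label{thm:region}
Fix $M\ge2$ and use optimal decoders. The closure of the set of pairs $(a_B,a_E)$, over all block codes with $M$ equiprobable messages for channels with $P(\cN)=0$, is \eqref{eq:intro-region}. The closure is unchanged if one allows only single uses of channels with $\cN^c\lift\cN$. In particular, binary codes for such channels approach every point of the curve $2\delta=(1-2\eta)^2$, $0\le\eta\le1/2$.
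\end{theorem}
\end{examplebox}
\begin{proof}
One inclusion is Theorem~\ref{thm:converse}. For the other, we use a known fact about symmetric cubics \cite{Bollobas,CLR}. For each probability vector $w\in\mathbb R^M$, there is a random integer $K\in\{1,\dots,M\}$ with
\begin{equation}
 \E K^{-1}=\sum_iw_i^2,\qquad\E K^{-2}=\sum_iw_i^3.
 \label{eq:moments}
\end{equation}
We recall the argument. By convex separation, it suffices that every linear combination of the two power sums is minimized on the simplex by a vector that is uniform on its support. Take a minimizer with smallest support. With $w_i+w_j$ and the other entries fixed, the combination is affine in $w_iw_j$. If $w_i\ne w_j$ are both positive, their product lies in the interior of its range. The affine function is then constant, and one of the two entries can be set to zero. This contradicts the choice of support.

Fix $0<a<1$. On input $x$, Bob obtains $y$ with probability
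\[
 w^y_x=a\,\mathbf 1[x=y]+(1-a)/M.
\]
His advantage is $a$. Choose $K$ as in \eqref{eq:moments} for the vector $w^y$; the choice does not depend on $y$. Eve obtains a uniformly random set $L\ni x$ of size $K$. Her posterior is $w^L=\mathbf 1_L/|L|$, so
\[
 p_E=\E K^{-1}=\frac1M+\Bigl(1-\frac1M\Bigr)a^2,\qquad a_E=a^2.
\]

For a uniform input, the random posteriors $w^y$ and $w^L$ have permutation-invariant laws. Every symmetric polynomial of degree at most three is, on the simplex, an affine function of the power sums in \eqref{eq:moments}. The two laws therefore have the same moments up to degree three. Conditioning on the input $x$ multiplies either law by $Mw_x$. Hence the conditional laws have the same moments up to degree two.

For a function $Y$ of Bob's output, define the affine function
\[
 \ell_Y(w)=\frac1a\sum_yY(y)\Bigl(w_y-\frac{1-a}M\Bigr).
\]
It satisfies $\ell_Y(w^y)=Y(y)$. The unital map $\cJ(Y)(L)=\ell_Y(w^L)$ consequently preserves the mean and the second moment for every input. Theorem~\ref{thm:realization} shows that $(a,a^2)$ is in the closure. Revealing $x$ to Eve with an additional independent probability preserves the lift and gives every larger value of $a_E$. The endpoints follow by taking the closure.
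\end{proof}

\subsection{Many messages}
For an antidegradable channel, Eve can run Bob's decoder, and so $1-\eta-\delta\le1/M$. The next example shows that signed lifts allow a gap of the order in \eqref{eq:intro-gap}.
\begin{examplebox}
\begin{example}[A square-root gap]\label{ex:many}
For every sufficiently large $M$, there are a channel with $\cN^c\lift\cN$ and a one-use code with $M$ equiprobable messages such that
\begin{equation}
 1-\eta-\delta\ge\frac1M+\frac1{5\sqrt M}.
\end{equation}
\end{example}
\end{examplebox}
\begin{proof}
Put $k=\lfloor(M-1)/2\rfloor$, $l=M-1-k$, and $s=\frac49\sqrt M$. With probability $1/2$, Eve receives an erasure. Otherwise she receives a partition $(\{i\},L,L')$ of the messages with $|L|=k$ and $|L'|=l$. On input $x$, this partition is uniform subject to $i=x$ with probability $(l+1)/M$, and uniform subject to $x\in L$ with probability $k/M$. Her posterior is $(l+1)/M$ at $i$, $1/M$ on $L$, and zero on $L'$. Thus $\delta=l/(2M)$.

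Define $\cJ(Y)=\sum_yY(y)h_y$. Here $h$ is the uniform probability vector after an erasure, and otherwise
\[
 h=e_i+s\bigl(\mathbf 1_L/k-\mathbf 1_{L'}/l\bigr),
\]
with $e_i$ the $i$th unit vector. The entries of $h$ sum to one. On input $x$,
\[
 p:=\E h_x=\frac1{2M}+\frac{l+1+s}{2M}=\delta+\frac1M+\frac2{9\sqrt M}.
\]
Give Bob the symmetric channel with success probability $p=\frac14+o(1)$. By symmetry, $\cJ$ is unbiased.

The difference of the two second moments on input $x$ is a quadratic form in $Y$. It is invariant under adding constants and under permutations fixing $x$. The functions with zero sum that vanish at $x$ form a nontrivial irreducible representation of those permutations. It therefore suffices to test $Y=e_x$ and $Y=e_y-e_z$, with $x,y,z$ distinct. In the first case, $s\le k$ gives
\[
 \E h_x^2=\frac1{2M^2}+\frac{l+1+s^2/k}{2M}\le p.
\]
In the second case an erasure contributes zero. Averaging over the pairs $y,z$ gives
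\[
 \E(h_y-h_z)^2\le\frac{\E\bigl[\sum_{y\ne x}h_y^2\mid\text{no erasure}\bigr]}{M-2}
 \le\frac{k/M+s^2(1/k+1/l)}{M-2}=\frac{1/2+64/81+o(1)}M.
\]
For large $M$, this is smaller than Bob's second moment $2(1-p)/(M-1)=(3/2+o(1))/M$. Hence \eqref{eq:cq} holds. Apply Theorem~\ref{thm:realization} with sufficiently small $\varepsilon$ and use $2/9>1/5$.
\end{proof}

\subsection{Pauli channels}\label{sec:pauli}
Our starting point is the two-qubit channel of \cite{UHE} that applies a uniformly random error from $\{XX,YI,IZ,XZ,IY,YZ\}$. It is transpose-antidegradable; a simulator is displayed in \cite[Section~5.3]{Hirche}. Following it by the unitary $XX$ gives the channel $\cF$ with errors
\begin{equation}
 II,\quad ZX,\quad IY,\quad XZ,\quad XY,\quad ZY.
 \label{eq:errors}
\end{equation}
Two of the last five operators anticommute exactly when they are cyclically adjacent. The product of these five is a multiple of the identity.

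\subsubsection{Channel and frames}
Let $\xi\in\F_{16}$ have order five, and put $\varphi=\xi+\xi^{-1}$. Then $\F_4=\{0,1,\varphi,\varphi^2\}$. Define
\begin{equation}
 \cP=\{0,1,\xi,\xi^2,\xi^3,\xi^4\},\qquad
 \langle x,y\rangle=xy^4+x^4y,\qquad\tr a=a+a^2\quad(a\in\F_4).
\end{equation}
The form $\langle\cdot,\cdot\rangle$ makes $\F_{16}$ a symplectic plane over $\F_4$, and $\langle\xi^i,\xi^j\rangle=\xi^{i-j}+\xi^{j-i}$. Label the operators in \eqref{eq:errors} by the elements of $\cP$, in the displayed order. The only binary relation among the five powers of $\xi$ is that their sum vanishes. The labeling therefore extends additively to all two-qubit Pauli operators, and the commutation form is $[x,y]=\tr(\varphi\langle x,y\rangle)$.

On $2n$ qubits, put $d=4^n$ and use labels in $\F_{16}^n$, with the forms summed over coordinates. Let $g$ be uniform in the group $\mathrm{Sp}(2n,\F_4)$ of $\F_4$-linear maps preserving $\langle\cdot,\cdot\rangle$. For $n\ge2$, define
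\begin{equation}
 \begin{gathered}
 \cF_g(\rho)=6^{-n}\sum_{x\in g\cP^n}W_x\rho W_x,\qquad
 \mathcal G_n(\rho)=\E_g\,\ket g\bra g\otimes\cF_g(\rho),\\
 \cH_n=(1-\epsilon_n)\mathcal G_n+\epsilon_n\cR_\tau,\qquad\epsilon_n=2(2/3)^n,
 \end{gathered}
 \label{eq:family}
\end{equation}
where $\tau$ is maximally mixed on the whole output. The choice of group has two purposes. Its transitivity makes the excess variance small. Its linearity over $\F_4$ prevents two receivers from holding copies of the output in different frames.

\subsubsection{Separation without activation}
Let $\dist(\cN)$ be the infimum of $\frac12\norm{\cN-\mathcal A}_\diamond$ over antidegradable channels $\mathcal A$ with the same input and output. It is at most $1/2$, because $(\cN+\cR_\tau)/2$ is a postprocessing of a half-erasure channel. The next theorem gives the counterexample to \eqref{eq:intro-question}.
\begin{examplebox}
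\begin{theorem}[Transpose antidegradability without activation]\label{thm:pauli}
For $n\ge2$ and $k\ge1$, the channel $\cN=\cH_n^{\otimes k}$ is transpose-antidegradable and satisfies $\cN^c\lift\cN$. For every channel $\cK$,
\begin{equation}
 P(\cN\otimes\cK)=P(\cK),\qquad Q(\cN\otimes\cK)=Q(\cK).
 \label{eq:helpers}
\end{equation}
With $\vartheta=(1+\sqrt5)/4$,
\begin{equation}
 \dist(\cN)\ge\frac{1-\vartheta^k}2-2k\Bigl(\frac23\Bigr)^n.
 \label{eq:distance}
\end{equation}
Thus $\cH_n$ is not antidegradable for $n\ge8$, and $\dist(\cH_n^{\otimes n})\to1/2$.
\end{theorem}
\end{examplebox}
\begin{proof}
\emph{Transpose antidegradability.}
A channel $\cN$ has this property exactly when some channel with two outputs has marginals $\cN$ and $T\circ\cN$. This condition holds for replacers. It is preserved by tensor products, by input and output unitaries, and by mixtures with or without a classical flag. Each $g$ preserves the binary symplectic form, so $\cF_g$ is a Clifford conjugate of $\cF^{\otimes n}$. The claim follows.

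\medskip\noindent\emph{The signed lift.}
Write $\cF^{\otimes n}(W_v)=\lambda(v)W_v$, so that $\cF_g(W_v)=\lambda(g^{-1}v)W_v$. The symplectic group is transitive on nonzero vectors. Parseval's identity therefore gives
\begin{equation}
 \E_g\,\lambda(g^{-1}v)^2=\frac{d^26^{-n}-1}{d^2-1}\le6^{-n}\qquad(v\ne0).
\end{equation}
Let $Y$ be Hermitian on a reference and the output $B$, with diagonal blocks $Y_g=\sum_vY_{g,v}\otimes W_v$. The operator $Z=\mathcal G_n^\dagger(Y)$ has Pauli coefficients $Z_v=\E_g\lambda(g^{-1}v)Y_{g,v}$. By Cauchy--Schwarz,
\[
 \sum_{v\ne0}Z_v^2\preceq6^{-n}\,\E_g\sum_vY_{g,v}^2\preceq6^{-n}\Tr_B(\tau Y^2).
\]
Lemma~\ref{lem:shadow} provides a measurement channel $\cM_0$ and an unbiased estimator $\widehat Z$ with
\[
 \cM_0^\dagger(\widehat Z^2)\preceq Z^2+2d\sum_{v\ne0}Z_v^2\otimes I
 \preceq\mathcal G_n^\dagger(Y^2)+\epsilon_n\cR_\tau^\dagger(Y^2).
\]
By Lemma~\ref{lem:absorb}, the measurement channel $\cM=(1-\epsilon_n)\cM_0\oplus\epsilon_n\Tr(\cdot)$ satisfies $\cM\lift\cH_n$. The Choi matrix of $\cH_n$ is positive definite, so Lemma~\ref{lem:dual} applies. The complement of a measurement contains its outcome. Altogether,
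\begin{equation}
 \cH_n^c\lift\cM^c\lift\cM\lift\cH_n,
 \label{eq:chain}
\end{equation}
and these relations tensorize.

\medskip\noindent\emph{Helpers.}
Let $B,E$ be the outputs of $\cH_n,\cH_n^c$, let $B',E'$ be those of $\cK,\cK^c$, and let $O$ be the outcome of $\cM$. For any joint input ensemble, \eqref{eq:chain} and \eqref{eq:relent} give
\[
 I(U:BB')-I(U:EE')\le I(U:OB')-I(U:OE')=I(U:B'|O)-I(U:E'|O)\le P^{(1)}(\cK).
\]
For a joint input purified by $R$, they give $I(R:BB')\le I(R:OB')$. Subtracting $S(R)$ and conditioning on $O$ bounds the coherent information by $Q^{(1)}(\cK)$. Applying both bounds to tensor powers proves \eqref{eq:helpers}, since the reverse inequalities are immediate.

\medskip\noindent\emph{Distance from antidegradability.}
Let $\ket{\Phi_x}=(I\otimes W_x)\ket\Phi$ be the Bell basis, and put
\begin{equation}
 \Pi_g=\sum_{x\in g\cP^n}\ket{\Phi_x}\bra{\Phi_x},\qquad
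 \Pi=\Bigl(\sum_g\ket g\bra g\otimes\Pi_g\Bigr)^{\otimes k}.
 \label{eq:projector}
\end{equation}
The normalized Choi state of $\cN$ passes the test $\Pi$ with probability at least $1-k\epsilon_n$. The Choi state of an antidegradable channel has an extension to $RB_1B_2$ with equal marginals on $RB_1$ and $RB_2$. It therefore passes with probability at most
\[
 \tfrac12\norm{\Pi^{RB_1}+\Pi^{RB_2}}_\infty
 \le\tfrac12\bigl(1+\norm{\Pi^{RB_1}\Pi^{RB_2}}_\infty\bigr)\le\tfrac12(1+\vartheta^k).
\]
The first inequality holds for any two projections. For the second, the product is block diagonal in the two sets of flags, and Lemma~\ref{lem:overlap} bounds each tensor factor of each block by $\vartheta$. This proves \eqref{eq:distance}. Finally, $(1-\vartheta)/2>0.095$, whereas $\epsilon_8=512/6561<0.079$.
\end{proof}

\section{Discussion}\label{sec:discussion}
Zero private capacity limits Bob's guessing advantage to the square root of Eve's. The limit is the same for the class of all zero-private-capacity channels and for the subclass with complete signed lifts. Hence no estimation or entropic order in the hierarchy of \cite{Hirche} gives a better bound on guessing probabilities. Theorem~\ref{thm:realization} reduces other questions about classical codes under a signed lift to the finite conditions \eqref{eq:cq}, in which complementarity no longer appears.

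Transpose simulation does restore the linear bound. Theorem~\ref{thm:pauli} shows that it does not restore physical simulation, even when a complete signed lift is also available. Since transpose antidegradability implies PPT, the channels $\cH_n^{\otimes n}$ satisfy the PPT, transpose-simulation, and signed-lift criteria simultaneously while approaching the largest possible distance from antidegradability.

Several points remain open. The boundary of \eqref{eq:intro-region} is approached by channels whose dimensions grow with the accuracy, and we do not know whether it is attained for $0<a_B<1$. For $M\ge3$, we have not determined the exact region of $(\eta,\delta)$; the constants in \eqref{eq:intro-gap} and Example~\ref{ex:many} differ. Our smallest certified counterexample to \eqref{eq:intro-question} has sixteen input qubits and a large classical flag. We have not tried to minimize these dimensions.

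\appendix
\section{Calculations for the Pauli example}
We prove the variance bound and the overlap bound used in Theorem~\ref{thm:pauli}.

\subsection{Reference-assisted shadow estimation}
The estimator below is that of \cite{HKP}. A quantum reference adds a partially transposed term to its second moment.
\begin{lemma}[Shadow variance]\label{lem:shadow}
Let $A$ be a system of qubits with dimension $d$. There are a measurement channel $\cM_0$ and a linear, adjoint-preserving map $Z\mapsto\widehat Z$ on $\cL(A)$ such that, for every $R$ and Hermitian $Z=\sum_vZ_v\otimes W_v$ on $RA$,
\[
 \cM_0^\dagger(\widehat Z)=Z,\qquad
 \cM_0^\dagger(\widehat Z^2)\preceq Z^2+2d\sum_{v\ne0}Z_v^2\otimes I.
\]
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, there is a finite ensemble $\{\pi_j,\psi_j\}$ of pure states for which $\sum_j\pi_j\psi_j^{\otimes3}$ equals the Haar average. For $u,v\ne0$, this gives
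\[
 \sum_j\pi_j\Tr(\psi_jW_v)\psi_j=\frac{W_v}{d(d+1)},\qquad
 \sum_j\pi_j\Tr(\psi_jW_u)\Tr(\psi_jW_v)\psi_j=\frac{d\delta_{uv}I+W_uW_v+W_vW_u}{d(d+1)(d+2)}.
\]
Measure with effects $d\pi_j\psi_j$, and assign to outcome $j$ the operator $Z_0+(d+1)\sum_{v\ne0}\Tr(\psi_jW_v)Z_v$ on $R$. The first identity proves unbiasedness. The terms containing $Z_0$ then cancel in $\cM_0^\dagger(\widehat Z^2)-Z^2$, so assume $Z_0=0$. With $D=d\sum_vZ_v^2\otimes I$, the second identity gives
\[
 \cM_0^\dagger(\widehat Z^2)=\frac{d+1}{d+2}\Bigl(D+Z^2+\sum_{u,v}Z_uZ_v\otimes W_vW_u\Bigr).
\]
The last sum is $N^{T_A}$ for the positive operator $N=(Z^{T_A})^2$. The map $X\mapsto\Tr(X)I-X^{\mathsf T}$ is completely positive, since its Choi matrix is the identity minus the swap. Hence $N^{T_A}\preceq\Tr_A(N)\otimes I=D$, which proves the bound.
\end{proof}

\subsection{Overlap of two frames}
As in \cite{Cerf}, the Bell bases on $RB_1$ and $RB_2$ are related by a Fourier transform. We bound its submatrices uniformly in the two frames.
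\begin{lemma}[Uniform overlap bound]\label{lem:overlap}
For all $g,h\in\mathrm{Sp}(2n,\F_4)$, the projections in \eqref{eq:projector} satisfy
\[
 \norm{\Pi_g^{RB_1}\Pi_h^{RB_2}}_\infty\le\vartheta=(1+\sqrt5)/4.
\]
\end{lemma}
\begin{proof}
As an operator from $B_1$ to $B_2$,
\[
 \bra{\Phi_x}_{RB_1}\ket{\Phi_z}_{RB_2}=d^{-1}W_zW_x=d^{-1}(-1)^{[x,z]}W_xW_z.
\]
The unitaries $W_x$ and $W_z$ can be removed from the rows and columns of this block matrix. Thus the required norm is that of a submatrix of the unitary matrix $\mathsf F^{\otimes n}$, where $\mathsf F_{xz}=\frac14(-1)^{[x,z]}$ for $x,z\in\F_{16}$. By symplectic invariance, we may take the rows $x\in\cP^n$ and the columns $z$ with $mz\in\cP^n$, where $m=h^{-1}g$.

\medskip\noindent\emph{Reduction to one coordinate.}
Write $m=(m_{ji})$ in blocks, each an $\F_4$-linear map on $\F_{16}$. Such a map multiplies $\langle\cdot,\cdot\rangle$ by its determinant. Since $m$ preserves the form on the first coordinate,
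\[
 \sum_j\det m_{j1}=1.
\]
The set $\{0,\varphi^2\}$ is closed under addition and does not contain $1$. Hence $\det m_{j1}\in\{1,\varphi\}$ for some $j$. Enlarge the submatrix by keeping only the conditions $x_1\in\cP$ and $(mz)_j\in\cP$. The rows are now unrestricted in the last $n-1$ coordinates, so the Fourier transforms on those coordinates can be removed without changing the norm. The resulting matrix is block diagonal in $(z_2,\dots,z_n)$. Each block is a submatrix of $\mathsf F$ whose rows are $\cP$ and whose columns are a translate of $m_{j1}^{-1}\cP$. Since $\det m_{j1}^{-1}\in\{1,\varphi^2\}$, we can write $m_{j1}^{-1}=au$ with $a\in\{1,\varphi\}$ and $\det u=1$.

\medskip\noindent\emph{The set $u\cP$ is a translate of $\cP$.}
The set $\cP$ is the zero set of $q(x)=\tr(x^5)$, and $q(x+y)=q(x)+q(y)+\tr\langle x,y\rangle$. Since $u$ preserves the form, $q(u^{-1}x)+q(x)$ is additive. It therefore equals $\tr\langle x,t\rangle$ for some $t$, and $q(u^{-1}x)=q(x+t)+q(t)$. The left side has six zeros, whereas the right side would have ten if $q(t)=1$. Hence $q(t)=0$ and $u\cP=\cP+t$.

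\medskip\noindent\emph{The remaining matrix.}
Translating the column set only changes the signs of rows. Each block thus has the same norm as
\[
 \tfrac14\bigl[(-1)^{\tr(a\varphi\langle x,y\rangle)}\bigr]_{x,y\in\cP}=\tfrac14(I+C).
\]
Here $C$ is symmetric with zero diagonal, and its other entries in the row and column indexed by $0$ are $1$. On the powers of $\xi$, it is circulant with first row $(0,-1,1,1,-1)$ for $a=1$ and $(0,1,-1,-1,1)$ for $a=\varphi$. In both cases $C^2=5I$, so the norm is at most $(1+\sqrt5)/4$.
\end{proof}

\end{document}
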